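# Sharp Omitted Variable Bias Bounds for Dynamic Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is assigned repeatedly, the controls include past treatments, so any omitted variable that drives treatment makes the controls endogenous. Diegert, Masten, and Poirier (2026) bound omitted variable bias with endogenous controls in a single regression. We solve the dynamic problem, where the same omitted variables must fit the regressions at every date and horizon. Using only one-period selection ratios, and allowing arbitrary feedback and persistence, we derive sharp identified sets for the effects of treatment paths, for multipliers, and for entire impulse response functions. In a bivariate system, the selection needed to explain away all dynamic effects is determined exactly by the partial R-squared of a Granger causality regression. Sharp bounds on cumulative responses grow like the logarithm of the horizon, whereas single-regression bounds grow like its square root. In panels, sharp bounds on impulse responses follow from an explicit recursion, while sharp bounds on path effects are NP-hard even to approximate.

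## 1 Introduction

Local projections, vector autoregressions, and methods for time-varying treatments commonly assume that treatment is unconfounded given the observed past. The usual objection is that whoever sets the treatment knows more than the researcher. Macroeconomists discuss this as non-invertibility (Hansen and Sargent 1991) and epidemiologists as unmeasured time-varying confounding. It is also the main reason not to read Granger causality as causality.

For a single regression, Altonji, Elder, and Taber (2005) and Oster (2019) quantify this objection by comparing selection on unobservables with selection on observables. Diegert, Masten, and Poirier (2026), henceforth DMP, make that comparison without requiring the controls to be uncorrelated with the omitted variables. Their generality is essential in dynamic models, where exogenous controls rule out selection on unobservables altogether (Proposition 1).

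One could apply DMP's bounds separately at each horizon, but this leaves three gaps. It does not cover the effect of a whole treatment path, which is not a coefficient in any one long regression. It ignores that a variable known today is still known tomorrow, so the bounds need not be sharp. And it needs a new outcome sensitivity parameter for each horizon. This paper closes all three gaps.

#### Overview of Results

1. **Treatment paths.** Theorem 1 gives the joint identified set for the effects of all treatments on all later outcomes. Corollary 1 gives the breakdown point for the finding that treatment matters at some horizon, and links it to Granger causality.
2. **Explicit bounds.** Theorems 2 and 3 give sharp bounds for present value multipliers in time series and for every impulse response in panels.
3. **The whole response function.** Theorem 4 characterizes the joint identified set for impulse responses under selection ratios on any subset of the one-period equations. A single matrix inequality captures everything that the dynamics imply, so the set can be computed by semidefinite programming.
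4. **Limits.** Theorem 5 gives the exact growth of the bounds with the horizon. Theorem 6 shows that, unless P = NP, path effects admit no efficiently computable analog of DMP's formula.

#### Related Literature

Regression sensitivity analysis (also see Cinelli and Hazlett 2020) has been extended to mediation (Zhang and Ding 2022), instruments (Cinelli and Hazlett 2025), clustered treatments (Strezhnev 2026), and difference-in-differences (Wang, Sant'Anna, Chernozhukov, and Cinelli 2026). We know of no earlier sharp results of this type for repeated treatments with feedback. The inequality in Theorem 2 has the Anderson–Rubin form used by Cinelli and Hazlett (2025). We show that it stays sharp when selection is restricted at every date.

For time-varying treatments, Robins, Rotnitzky, and Scharfstein (2000) specify confounding functions. Bonvini, Kennedy, Ventura, and Wasserman (2022) and Tan (2025) bound ratios of treatment probabilities or densities. Alvarez and Ferrando (2026) derive bounds without sensitivity parameters. Using potential outcomes as the worst-case confounder, as the proof of Theorem 1 does, is a familiar device in this literature.

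In macroeconometrics, Lippi and Reichlin (1994) describe non-invertible representations with Blaschke matrices. Forni, Gambetti, and Sala (2019) show that nearly invertible shocks give nearly correct responses. Plagborg-Møller and Wolf (2022) obtain sharp bounds on variance decompositions when an instrument is available. The representation in Lemma 4 is closely related to these papers. Our contribution is the exact identified set under selection restrictions.

The proofs use classical results of Carathéodory and Fejér, Kolmogorov and Szegő, and Landau. Matrix inequalities like the one in Theorem 4 also appear in displacement theory (Kailath and Sayed 1995) and sequential rate-distortion theory (Tanaka, Kim, Parrilo, and Mitter 2017).

#### Notation Remarks

All variables are centered and have finite variance. We write $\|A\|$ for the standard deviation of $A$, $|\cdot|$ for Euclidean and operator norms, and $e_i$ for the $i$th unit vector. For a closed subspace $\mathcal M$, let $\mathbb L(A\mid\mathcal M)$ be the linear projection and $A^{\perp\mathcal M}$ the residual. For a collection of variables $B$, let
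$$R^2_{A\sim B\bullet\mathcal M}=1-\|A^{\perp\mathcal M,B}\|^2/\|A^{\perp\mathcal M}\|^2 .$$

## 2 The Baseline Model

At each date we observe $Z_t\in\mathbb R^n$. Its first entry is the treatment $X_t$ and its second is the outcome $Y_t$. The other entries are covariates realized between $X_t$ and $X_{t+1}$. A vector $W_t$ of omitted variables is realized before $X_t$.

**Assumption A1.** One of the following holds.

- *Panel.* The dates are $1,\dots,T$, there is a vector $Z_0$ of baseline covariates, and $\operatorname{var}(Z_0,\dots,Z_T)$ is positive definite.
- *Time series.* The dates are the integers and $(Z_t,W_t)$ is covariance stationary. The spectral density of $Z_t$ has eigenvalues bounded away from zero and infinity.

Let $\mathcal H_t$ be the closed span of $\{Z_j:j<t\}$. These are the controls at date $t$. Let $\mathcal W_t$ be the closed span of $\{W_j:j\le t\}$, and let $\mathcal F_t$ be the closed span of both. The selection equation is
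$$X_t=O_t+M_t+V_t,\qquad O_t\in\mathcal H_t,\quad M_t\in\mathcal W_t,\quad V_t=X_t^{\perp\mathcal F_t}\ne0. \tag{1}$$
Here $O_t$ is the index of observables and $M_t$ is the index of omitted variables. We do not require the observed and omitted variables to be linearly independent.

We study three parameters. The **impulse response**
$$\theta_{t,h}=\operatorname{cov}(Z_{t+h},V_t)/\operatorname{var}(V_t)$$
is the coefficient on $X_t$ in the long local projection of $Z_{t+h}$ on $(X_t,\mathcal F_t)$ (Jordà 2005). It lets later treatments respond to $X_t$.

The **path effects** $\psi_{t,q}$ measure the effect of $X_t$ on $Y_q$ with the other treatments held fixed. They solve
$$\operatorname{cov}\Big(V_t,\;Y_q-\sum_{j=t}^q\psi_{j,q}X_j\Big)=0\qquad\text{for all }t\le q. \tag{2}$$
This system is triangular with diagonal entries $\operatorname{var}(V_t)$, so its solution is unique. In time series we write $\theta_h$ and $\psi_{q-t}$, and we drop date subscripts from constants.

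For time series and $\delta\in[0,1)$, let $X_t^\delta=\sum_{h\ge0}\delta^hX_{t+h}$, and define $Y_t^\delta$ likewise. The **multiplier** is
$$\mu=\operatorname{cov}(Y_t^\delta,V_t)/\operatorname{cov}(X_t^\delta,V_t),$$
provided the denominator is nonzero. It equals $\sum_h\delta^h\psi_h$ whenever that series converges absolutely.

Let $\sigma_t=\|X_t^{\perp\mathcal H_t}\|$ and $u_t=X_t^{\perp\mathcal H_t}/\sigma_t$. Replacing $V_t$ by $\sigma_tu_t$ gives the observable version of each parameter, which we label "med." The two versions agree in the baseline model, where $M_t=0$ at all dates.

**Proposition 1.** If $\mathcal W_j\perp\mathcal H_j$ for $j=t$ and $j=t+1$, then $M_t=0$.

So a dynamic sensitivity analysis has to allow endogenous controls.

## 3 Sensitivity Analysis

### 3.1 Measuring Selection

We bound DMP's selection ratio at each date. Let $R_t^2$ be the R-squared of $X_t$ on $\mathcal H_t$.

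**Assumption A2.** For all $t$, equation (1) holds with $\|M_t\|\le\bar r_X\|O_t\|$, where $\bar r_X\ge0$ is known and $\bar r_X^2<1-R_t^2$.

The last inequality is DMP's condition for finite bounds in a single regression. Define
$$s_t^2=\frac{\bar r_X^2}{1-\bar r_X^2}\cdot\frac{R_t^2}{1-R_t^2},\qquad \rho_t^2=1-s_t^2,\qquad \kappa_t^2=\frac{s_t^2}{\rho_t^2}=\frac{\bar r_X^2R_t^2}{1-R_t^2-\bar r_X^2}.$$
Then $s_t<1$. Lemma 2 shows that $s_t^2$ is the largest possible partial R-squared of treatment on the omitted variables.

The *identified set* for a parameter consists of the values generated by omitted processes that satisfy the assumptions, given the distribution of the observables. The omitted variables may be arbitrarily persistent, may respond to past treatments, and may carry news about the distant future.

### 3.2 Identification from the Selection Equations

Fix a horizon $H\le\infty$ and a set $\mathcal T_Y$ of outcome dates. Consider candidate path effects $b_{t,q}$ for $q\in\mathcal T_Y$ and $0\le q-t\le H$. In time series, $\mathcal T_Y$ contains all dates and $b_{t,q}$ depends only on $q-t$. Define
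$$U_{t,q}(b)=Y_q-\sum_{j=t}^qb_{j,q}X_j,\qquad U_t(b)=\{U_{t,q}(b):q\in\mathcal T_Y,\ t\le q\le t+H\}.$$

**Theorem 1.** Suppose A1 and A2 hold. Then $b$ is in the identified set for the corresponding path effects if and only if
$$R^2_{X_t\sim U_t(b)\bullet\mathcal H_t}\le s_t^2\qquad\text{for every }t.$$
Each such $b$ is attained with one omitted variable per date.

To check a candidate, subtract its implied effects from current and future outcomes. Then regress treatment on what is left.

#### Breakdown Analysis

**Corollary 1.** Consider a time series with $R_t^2>0$, and let $\Lambda_H=R^2_{X_t\sim(Y_t,\dots,Y_{t+H})\bullet\mathcal H_t}$. The smallest $\bar r_X$ compatible with zero effects at all horizons up to $H$ is
$$\bar r_X^{\rm bp}=\left(\frac{\Lambda_H}{R_t^2/(1-R_t^2)+\Lambda_H}\right)^{1/2}.$$
If $Z_t=(X_t,Y_t)$, then
$$\Lambda_\infty=R^2_{Y_t\sim(X_t,X_{t-1},\dots)\bullet(Y_{t-1},Y_{t-2},\dots)}. \tag{3}$$

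Equation (3) is Geweke's (1982) identity between the Granger regression, with current treatment included, and the Sims (1972) regression. The corollary gives this statistic a meaning when the system is misspecified. It is exactly the share of treatment innovation variance that omitted variables must explain for the treatment to have no effect.

Theorem 1 can be combined with any restriction on the shape of the effects. For example, suppose there is no carry-over, so that $\psi_h=0$ for $h\ge1$. In the bivariate case, applying (3) to $Y_t-bX_t$ shows that the identified set for $\psi_0$ is
$$\big\{b:\ \rho^2\tau^2(b)\le\operatorname{var}(Y_t^{\perp\mathcal H_t,X_t})\big\}, \tag{4}$$
where $\tau^2(b)$ is the error variance from forecasting $Y_t-bX_t$ with its own past. This set can be empty. The data then give a positive lower bound on the selection ratio, which cannot happen in a single regression.

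#### Multipliers

Let $R_\delta^2=R^2_{X_t\sim X_t^\delta\bullet\mathcal H_t}$. Say there is *no feedback* if $\mathbb L(X_t\mid\mathcal H_t)$ lies in the closed span of past treatments.

**Theorem 2.** Consider a time series satisfying A1 and A2, with $R_\delta>0$. If $s<R_\delta$, the identified set for $\mu$ is the compact interval
$$\big\{b:\ \operatorname{cov}(Y_t^\delta-bX_t^\delta,u_t)^2\le s^2\,\|(Y_t^\delta-bX_t^\delta)^{\perp\mathcal H_t}\|^2\big\}.$$
If $s>R_\delta$, the identified set is unbounded. With no feedback, $R_\delta^2=1-\delta^2$ and the interval has endpoints
$$\mu_{\rm med}\pm\frac{\|(Y_t^\delta-\mu_{\rm med}X_t^\delta)^{\perp\mathcal H_t}\|}{\|(X_t^\delta)^{\perp\mathcal H_t}\|}\cdot\frac{s}{\sqrt{1-\delta^2-s^2}}.$$

At $\delta=0$ these are the bounds in DMP's Theorem 1. For $\delta>0$, selection accumulates across dates, and $s^2$ is replaced by $s^2/(1-\delta^2)$.

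#### Impulse Responses in Panels

Let $Q$ be a linear combination of observed variables, such as $Y_{t+h}$ or a sum of future outcomes. Let $\beta=\operatorname{cov}(Q,V_t)/\operatorname{var}(V_t)$. Define
$$c_j=\operatorname{cov}(Q,u_j),\qquad d_j^2=\|Q^{\perp\mathcal H_j,X_j}\|^2-\|Q^{\perp\mathcal H_{j+1}}\|^2.$$
Starting from $v_{T+1}=0$, compute backward
$$m_j=\sqrt{d_j^2+v_{j+1}^2},\qquad v_j=\begin{cases}\sqrt{c_j^2+m_j^2}&\text{if }|c_j|\le\kappa_jm_j,\\[2pt] s_j|c_j|+\rho_jm_j&\text{otherwise.}\end{cases}$$

**Theorem 3.** In a panel satisfying A1 and A2, the identified set for $\beta$ is
$$\big[\beta_{\rm med}-\kappa_tm_t/\sigma_t,\ \ \beta_{\rm med}+\kappa_tm_t/\sigma_t\big].$$

DMP's single-regression interval has $\|Q^{\perp\mathcal H_t,X_t}\|$ in place of $m_t$. The two numbers are equal exactly when the first branch applies at every $j>t$. That happens when, at every later date $j$, the single-regression interval for the response of $Q$ to $X_j$ contains zero. So a robust response at a shorter horizon strictly tightens the bounds at longer horizons, provided $\kappa_t>0$.

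### 3.3 Adding Assumptions on the Outcome and Covariate Equations

We now consider time series. For $i\ge2$, write the one-period long regression as
$$Z_{it}=\theta_{0,i}X_t+O_{it}+M_{it}+Z_{it}^{\perp\mathcal F_t,X_t},\qquad O_{it}\in\mathcal H_t,\quad M_{it}\in\mathcal W_t. \tag{5}$$
Let $J\subseteq\{1,\dots,n\}$ be the set of restricted equations, with $1\in J$ and $\bar r_1=\bar r_X$.

**Assumption A3.** For each $i\in J\setminus\{1\}$, equation (5) holds with $\|M_{it}\|\le\bar r_i\|O_{it}\|$ for a known $\bar r_i\in[0,1)$.

For $i=2$ this bounds DMP's ratio $r_Y$. For $i\ge3$ it limits the endogeneity of the covariates.

Fix a finite $H$. Let $\Sigma_H$ be the variance matrix of $(Z_t,\dots,Z_{t+H})^{\perp\mathcal H_t}$. Let $S$ be the square matrix of the same size with $n\times n$ identity blocks just below the block diagonal and zeros elsewhere. For a candidate $\theta=(\theta_0,\dots,\theta_H)$, stacked as a column, define
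$$\ell_1=e_1,\qquad \ell_i=e_i-\theta_{0,i}e_1\ \ (i\ge2),\qquad k_i=\bar r_i^2/(1-\bar r_i^2).$$

**Theorem 4.** Consider a time series satisfying A1–A3. Then $\theta$ is in the identified set if and only if there is a symmetric matrix $\Omega$, with first entry $\omega>0$ and leading $n\times n$ block $\Omega_0$, such that
$$S\Omega S'\preceq\Omega\preceq\Sigma_H, \tag{6}$$
$$\Omega e_1=\omega\theta, \tag{7}$$
$$\ell_i'(\Sigma_0-\Omega_0)\ell_i\le k_i\,\ell_i'\big(\operatorname{var}(Z_t)-\Sigma_0\big)\ell_i\qquad\text{for all }i\in J. \tag{8}$$
Each such $\theta$ is attained with one omitted variable per restricted equation and date.

One can think of $\Omega$ as the forecast error variance of someone who sees the omitted variables. The right inequality in (6) says that this person knows at least as much as the researcher. The left inequality says that they do not forget. The theorem shows that nothing else is implied, even though the omitted process must satisfy the assumptions at infinitely many dates.

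After division by $\omega$, conditions (6)–(8) are linear in $(\Omega/\omega,1/\omega,\theta)$ once the $\ell_i$ are fixed. This has three consequences.

- Under A2 alone the identified set is convex. Each bound on a linear function of $\theta$ is the value of one semidefinite program. Sign restrictions can be added as linear constraints.
- Adding a bound on $r_Y$ requires a further search over one scalar, the impact effect $\theta_{0,2}$.
- The hypothesis of no effect up to horizon $H$ fixes that scalar at zero. Each point of its breakdown frontier in $(\bar r_X,\bar r_Y)$ is therefore one semidefinite program, which minimizes $k_2$.

One-period assumptions can control the bias at all horizons at once. Write the Wold representation as $Z_t=\sum_{j\ge0}C_j\eta_{t-j}$, where $\eta_t$ is orthonormal white noise and $C_0$ is lower triangular with positive diagonal. Then $\eta_{1t}=u_t$.

**Corollary 2.** Suppose $\sum_j|C_j|<\infty$ and all $n$ equations are restricted with $\bar r_i=\bar r$. Then $\sup_h|\theta_h-\theta_{h,\rm med}|=O(\bar r^2)$ as $\bar r\to0$, uniformly over the identified set.

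This is a population counterpart of the double robustness of local projections studied by Montiel Olea, Plagborg-Møller, Qian, and Wolf (2024).

### 3.4 Long Horizons

Let $\theta_h^Y$ be the response of the outcome, and let $\lambda=|e_2'\sum_jC_j|$ be its long-run standard deviation.

**Theorem 5.** Consider a time series satisfying A1 and A2, with $s>0$ and $\sum_jj|C_j|<\infty$. As $H\to\infty$:

1. The sharp bounds on the cumulative response $\sum_{h\le H}\theta_h^Y$ are
$$\pm\frac{\lambda}{\pi\rho\sigma}\log H+O(1).$$
2. With no feedback, the sharp bounds on the effect $\sum_{h\le H}\psi_h$ of a sustained unit treatment are $\pm\rho^{-H+o(H)}$.

The single-regression bounds on the cumulative response have half-width asymptotic to $\kappa\lambda\sqrt H/\sigma$. They are therefore too wide by a factor that diverges.

The coefficient on $\log H$ does not vanish as $\bar r_X\to0$. Any positive amount of selection thus permits arbitrarily large bias at long enough horizons. This quantifies a fragility of long-run inference related to the one in Faust and Leeper (1997). Part 2 shows that holding later treatments fixed is far more fragile than letting them respond.

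### 3.5 Computation and Estimation

Theorem 1 makes it easy to check one candidate for the path effects. Optimizing over all candidates is a different matter.

**Theorem 6.** Fix $\varepsilon\in(0,1)$ and $\bar r_X^2=1/2$. Consider algorithms whose input is the rational variance matrix of a $T$-period panel with $R_t^2<1/2$ at all dates. Unless P = NP, no polynomial-time algorithm computes the largest possible value of $\psi_{1,T}-\psi_{1,T,\rm med}$ to within a factor of $2^{T^{1-\varepsilon}}$.

By contrast, the recursion in Theorem 3 takes at most $T$ steps.

For finite horizons, the sets in Theorems 1, 3, and 4 depend on finitely many variances and covariances of observed variables and regression residuals. Sample analogs give plug-in estimates. We do not develop their distribution theory.

## 4 Causal Models

### 4.1 Sequential Unconfoundedness

Suppose potential outcomes satisfy
$$Y_q(x)-Y_q(x')=\sum_{j\le q}\psi^c_{j,q}(x_j-x_j')$$
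for treatment paths that differ at finitely many dates. Then $U_{t,q}(\psi^c)$ is the outcome that would occur if treatment were set to zero from date $t$ onward. Assume it is uncorrelated with $X_t$ after projecting out $\mathcal F_t$. This is a linear version of the structural nested mean model of Robins (1994). The assumption is exactly (2), so $\psi^c=\psi$.

Conversely, every $b$ in Theorem 1 arises from such a model. Take the omitted process from the theorem and set $Y_q(x)=Y_q+\sum_j\psi_{j,q}(x_j-X_j)$, using its path effects. The set is therefore sharp for the causal parameter too.

### 4.2 Structural Shocks

Suppose $V_t$ is a structural policy shock, orthogonal to the policymaker's information. A recursive vector autoregression recovers $u_t$ instead, and $\operatorname{corr}(V_t,u_t)=\|V_t\|/\sigma$. By Lemma 2, A2 has the same identifying content as $\operatorname{corr}(V_t,u_t)\ge\rho$. Theorem 4 with $J=\{1\}$ therefore lists all structural responses consistent with a given lower bound on how well the shock is recovered.

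## 5 Illustration: A Persistent Treatment

Suppose the observables satisfy $X_t=\phi X_{t-1}+u_t$ and $Y_t=b_0X_t+\epsilon_t$, where $0<\phi<1$ and $(u_t,\epsilon_t)$ is orthonormal white noise. Then $R_t^2=\phi^2$. The table gives sharp half-widths, evaluated at $\phi^2=0.8$, $\bar r_X=0.1$, and $\delta=0.9$.

| Parameter | Half-width | Value |
|---|---|---|
| Impact effect $\psi_0$ | $\kappa$ | 0.205 |
| Impact effect, assuming no carry-over | $\kappa\sqrt{1-\phi^2\rho^2}$ | 0.099 |
| Multiplier $\mu$, for $\delta<\rho$ | $(1-\phi\delta)s/\sqrt{\rho^2-\delta^2}$ | 0.101 |
| Response of $X_{t+1}$ | $\kappa s$ | 0.041 |

The single-regression half-width is 0.205 in the first, second, and fourth rows. The multiplier is about twice as robust as the impact effect, because an omitted variable must imitate a long-lasting movement in treatment. This advantage disappears as $\delta$ approaches $\rho\approx0.98$, where the bounds diverge.

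## 6 Conclusion

One-period comparisons of selection on unobservables with selection on observables are enough for a sharp analysis of dynamic causal effects. The answer depends strongly on the parameter. Impulse responses and multipliers have tractable bounds, while bounds on the effects of fixed treatment paths can be exponentially wide and hard to compute. Inference remains open, as does the complexity of bounding path effects under stationarity.

## Appendix A: Useful Definitions and Lemmas

A *Schur function* is a matrix power series $G(z)=\sum_{j\ge0}G_jz^j$ with real coefficients and $|G(z)|\le1$ on the open unit disc. Write $[G]_H=\sum_{j\le H}G_j$. For any matrix power series, let $\mathsf T(G)$ be the block lower triangular Toeplitz matrix with first block column $(G_0,\dots,G_H)$. Let $C(z)=\sum_jC_jz^j$.

We use three classical results.

- **Carathéodory–Fejér** (see Foias and Frazho 1990). Matrices $G_0,\dots,G_H$ are the first coefficients of a Schur function if and only if $|\mathsf T(G)|\le1$. Real coefficients are obtained by averaging $G(z)$ with $\overline{G(\bar z)}$.
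- **Kolmogorov–Szegő** (Wiener and Masani 1957). Suppose a stationary process has spectral density $f$ bounded above and below. Its one-step forecast error variance has log determinant $\frac1{2\pi}\int_{-\pi}^{\pi}\log\det(2\pi f)$.
- **Landau (1913).** The maximum of $[f]_H$ over scalar Schur functions is $\mathcal L_H=\sum_{j=0}^H\binom{2j}{j}^216^{-j}=\pi^{-1}\log H+O(1)$.

The first lemma is a geometric form of the calculation behind DMP's Theorem 1.

**Lemma 1.** Let $r\in[0,1)$, $k=r^2/(1-r^2)$, and $\hat A=\mathbb L(A\mid\mathcal H)$. Some $O\in\mathcal H$ satisfies $\|A-O\|\le r\|O\|$ if and only if $\|A^{\perp\mathcal H}\|^2\le k\|\hat A\|^2$. In that case $O=(1+k)\hat A$ works.

*Proof.* For $O\in\mathcal H$, completing the square gives
$$\|A-O\|^2-r^2\|O\|^2=\|A^{\perp\mathcal H}\|^2-k\|\hat A\|^2+(1-r^2)\|O-(1+k)\hat A\|^2.\qquad\square$$

An *information structure* is a family of closed subspaces with $\mathcal H_t\subseteq\mathcal G_t\subseteq\mathcal G_{t+1}$. The probability space may be enlarged. In time series we also require that these subspaces lie in the span of a stationary process that includes $Z$, and that the time shift maps $\mathcal G_t$ onto $\mathcal G_{t+1}$.

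Consider the conditions
$$\|(\ell_i'Z_t)^{\perp\mathcal H_t}\|^2-\|(\ell_i'Z_t)^{\perp\mathcal G_t}\|^2\le k_i\|\mathbb L(\ell_i'Z_t\mid\mathcal H_t)\|^2\qquad\text{for all }t\text{ and }i\in J. \tag{9}$$
For $i\ge2$, the vector $\ell_i$ is computed from the shock $X_t^{\perp\mathcal G_t}$. When only A2 is imposed, $J=\{1\}$. For $i=1$, condition (9) says $\|X_t^{\perp\mathcal G_t}\|\ge\rho_t\sigma_t$.

**Lemma 2.**

(a) Under the assumptions, $(\mathcal F_t)$ is an information structure satisfying (9).

(b) If an information structure satisfies (9), then some omitted process of dimension $|J|$ satisfies the assumptions and has $V_t=X_t^{\perp\mathcal G_t}$.

(c) Under A2, if $V_t$ is orthogonal to a collection $B$, then $R^2_{X_t\sim B\bullet\mathcal H_t}\le s_t^2$.

*Proof.* Let $A_{it}=\mathbb L(\ell_i'Z_t\mid\mathcal G_t)$ and $\hat A_{it}=\mathbb L(A_{it}\mid\mathcal H_t)$. Then (9) reads $\|A_{it}^{\perp\mathcal H_t}\|^2\le k_i\|\hat A_{it}\|^2$.

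(a) When $\mathcal G_t=\mathcal F_t$, the variable $A_{it}$ is the sum of the two indices in (1) or (5). Apply Lemma 1.

(b) Set $O_{it}=(1+k_i)\hat A_{it}$ and $W_{it}=M_{it}=A_{it}-O_{it}$. Since the $\mathcal G_t$ are nested, $\mathcal F_t\subseteq\mathcal G_t$. Since also $A_{it}\in\mathcal F_t$, we get $\mathbb L(\ell_i'Z_t\mid\mathcal F_t)=A_{it}$. For $i=1$ this gives the stated $V_t$, so the $\ell_i$ are the correct vectors for this omitted process. Lemma 1 gives the bounds on the ratios. In time series the construction commutes with the shift, so $(Z_t,W_t)$ is stationary.

(c) We have $\|V_t\|^2=\operatorname{cov}(V_t,X_t)=\operatorname{cov}(V_t,X_t^{\perp\mathcal H_t,B})$. By Cauchy–Schwarz and (a), $\|X_t^{\perp\mathcal H_t,B}\|\ge\|V_t\|\ge\rho_t\sigma_t$. $\square$

**Lemma 3.** Consider a time series and an $n\times p$ Schur function $G$. Let $\Theta(z)=C(z)G(z)$. There is an information structure with
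$$\operatorname{cov}(Z_{t+h},Z_t^{\perp\mathcal G_t})=\Theta_h\Theta_0'\qquad\text{for all }h\ge0.$$

*Proof.* Let $\mathbf G$ be the doubly infinite block matrix with $\mathbf G_{qt}=G_{q-t}$, where $G_j=0$ for $j<0$. It is a contraction between the corresponding $\ell^2$ spaces, because its symbol has norm at most one. So $\mathbf D=(I-\mathbf G'\mathbf G)^{1/2}$ exists and commutes with the shift.

Let $\nu_t$ be $p$-dimensional orthonormal white noise independent of $Z$, and define
$$\epsilon_t=\sum_q\big(\mathbf G_{qt}'\eta_q+\mathbf D_{qt}'\nu_q\big).$$
Since $\mathbf G'\mathbf G+\mathbf D'\mathbf D=I$, this is orthonormal white noise. It is jointly stationary with $Z$. Also $\operatorname{cov}(Z_{t+h},\epsilon_t)$ equals $\Theta_h$ for $h\ge0$ and zero for $h<0$.

Let $\mathcal G_t$ be the orthogonal complement of $\{\epsilon_q:q\ge t\}$ in the closed span of $(\eta,\nu)$. These spaces form an information structure, and $Z_t^{\perp\mathcal G_t}=\Theta_0\epsilon_t$. $\square$

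**Lemma 4.** In a time series under A1 and A2, the identified set for $\theta(z)=\sum_h\theta_hz^h$ is
$$\left\{\frac{C(z)g(z)}{\sigma g_1(0)}:\ g\text{ is an }n\times1\text{ Schur function with first entry }g_1,\ g_1(0)\ge\rho\right\}.$$

*Proof.* We have $V_t\in\mathcal F_{t+1}$ and $V_t\perp\mathcal F_t$, so $\epsilon_t=V_t/\|V_t\|$ is an orthonormal sequence. It is orthogonal to $\eta_q$ for $q<t$. The matrix of covariances between two orthonormal systems is a contraction. Hence $g(z)=\sum_{j\ge0}\operatorname{cov}(\eta_{t+j},\epsilon_t)z^j$ is a Schur function. Then $\theta(z)=C(z)g(z)/\|V_t\|$, and $\|V_t\|=\operatorname{cov}(X_t,\epsilon_t)=\sigma g_1(0)$. Lemma 2(a) gives $g_1(0)\ge\rho$.

Conversely, Lemma 3 with $G=g$ gives $\|X_t^{\perp\mathcal G_t}\|=\sigma g_1(0)$ and the stated response. Apply Lemma 2(b). $\square$

## Appendix B: Proofs of Main Results

**Proof of Proposition 1.** Since $M_t\in\mathcal W_{t+1}$ and $X_t\in\mathcal H_{t+1}$, we have $\operatorname{cov}(M_t,X_t)=0$. Since $M_t$ is orthogonal to $O_t$ and $V_t$, this covariance equals $\|M_t\|^2$. $\square$

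**Proof of Theorem 1.** If $b$ gives the true effects, then $V_t\perp U_t(b)$ by (2). Lemma 2(c) yields the inequality.

Conversely, let $\mathcal G_t$ be the closed span of $\mathcal H_t$ and $U_t(b)$. We have $U_{t,t}(b)\in\mathcal H_{t+1}$, and $U_{t,q}(b)=U_{t+1,q}(b)-b_{t,q}X_t$ for $q>t$. So $\mathcal G_t\subseteq\mathcal G_{t+1}$, and $(\mathcal G_t)$ is an information structure. The assumed inequality is (9). Lemma 2(b) gives a scalar omitted process with $V_t\perp U_t(b)$ for all $t$. By triangularity of (2), its path effects agree with $b$. $\square$

**Proof of Corollary 1.** A1 implies $\Lambda_H<1$. By Theorem 1, $b=0$ is in the identified set if and only if $s^2\ge\Lambda_H$. Solving for $\bar r_X$ gives the formula.

For (3), let $f$ be the spectral density of $(X_t,Y_t)$. The residual of $X_t$ on the whole $Y$ process has spectral density $\det f/f_{YY}$. Its one-step forecast error is the residual of $X_t$ on past $X$ and all of $Y$, which has variance $(1-\Lambda_\infty)\sigma^2$. By the Kolmogorov–Szegő formula,
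$$(1-\Lambda_\infty)\sigma^2=\frac{\det\Sigma_0}{\tau^2(0)}=\frac{\sigma^2\operatorname{var}(Y_t^{\perp\mathcal H_t,X_t})}{\tau^2(0)}.$$
This is (3). $\square$

**Proof of Theorem 2.** Let $x$ and $y$ be the residuals of $X_t^\delta$ and $Y_t^\delta$ on $\mathcal H_t$. They are linearly independent by A1. If $\mu=b$, then $V_t\perp y-bx$, and Lemma 2(c) gives the stated inequality.

Conversely, suppose $b$ satisfies it. Let $B_t=Y_t^\delta-bX_t^\delta$, and let $\mathcal G_t$ be spanned by $\mathcal H_t$ and $B_t$. Since $B_t=Y_t-bX_t+\delta B_{t+1}$, this is an information structure. Lemma 2(b) gives an omitted process with $V_t=X_t^{\perp\mathcal G_t}$. Its multiplier is $b$, provided $\operatorname{cov}(x,V_t)\neq0$.

If $s<R_\delta$, that covariance is nonzero by Lemma 2(c). The inequality is quadratic in $b$ with leading coefficient $(R_\delta^2-s^2)\|x\|^2>0$, and $\mu_{\rm med}$ satisfies it. So it defines a compact interval.

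If $s>R_\delta$, every large $|b|$ satisfies the inequality. The covariance vanishes only if the projection of $u_t$ on $(x,y)$ is a multiple of $y-bx$. That projection is nonzero because $R_\delta>0$, so this happens for at most one $b$.

Finally, $x$ and $y$ are the first two entries of $C(\delta)\sum_{j\ge0}\delta^j\eta_{t+j}$. With no feedback, the first row of $C$ is $(C_{11},0,\dots,0)$. Here $C_{11}$ is the Wold function of $X$, which has no zeros in the open disc. So $x$ is a nonzero multiple of $\sum_j\delta^ju_{t+j}$, and $R_\delta^2=1-\delta^2$. The variable $w=y-\mu_{\rm med}x$ is orthogonal to $u_t$. By the displayed form of $x$ and $y$ it is then orthogonal to every $u_{t+j}$, and hence to $x$. With $\Delta=b-\mu_{\rm med}$, the inequality becomes
$$(1-\delta^2)\Delta^2\|x\|^2\le s^2(\Delta^2\|x\|^2+\|w\|^2).$$
Solving for $\Delta$ gives the endpoints. $\square$

**Proof of Theorem 3.** Note first that
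$$v_j=\max_{0\le x\le s_j}\big\{x|c_j|+\sqrt{1-x^2}\,m_j\big\}. \tag{10}$$
Let $x_j$ be a maximizer. Let $Q_j=Q^{\perp\mathcal H_j,X_j}-Q^{\perp\mathcal H_{j+1}}$, so that $\|Q_j\|=d_j$.

*Step 1: Validity.* Define $N_j=V_t^{\perp\mathcal H_j}$ and $N_j^+=V_t^{\perp\mathcal H_j,X_j}$. We show by backward induction that
$$|\operatorname{cov}(Q,N_j)|\le v_j\|N_j\|\quad(j>t),\qquad|\operatorname{cov}(Q,N_j^+)|\le m_j\|N_j^+\|\quad(j\ge t).$$
The first claim holds at $T+1$ because $Q\in\mathcal H_{T+1}$.

Suppose it holds at $j+1$. Split $N_j^+$ into the orthogonal parts $N_j^+-N_{j+1}$ and $N_{j+1}$. The first part has the same covariance with $Q$ as with $Q_j$. Hence
$$|\operatorname{cov}(Q,N_j^+)|\le d_j\|N_j^+-N_{j+1}\|+v_{j+1}\|N_{j+1}\|\le m_j\|N_j^+\|.$$
If $j>t$, then $N_j\in\mathcal F_j$. Lemma 2(a) gives $\|\mathbb L(u_j\mid\mathcal F_j)\|\le s_j$, so $|\operatorname{cov}(N_j,u_j)|\le s_j\|N_j\|$. The orthogonal decomposition $N_j=\operatorname{cov}(N_j,u_j)u_j+N_j^+$ and (10) now give the first claim at $j$.

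At date $t$ we have $V_t=(\|V_t\|^2/\sigma_t)u_t+N_t^+$. Therefore
$$|\beta-\beta_{\rm med}|=\frac{|\operatorname{cov}(Q,N_t^+)|}{\|V_t\|^2}\le m_t\sqrt{\frac1{\|V_t\|^2}-\frac1{\sigma_t^2}}\le\frac{\kappa_tm_t}{\sigma_t}.$$

*Step 2: Sharpness.* Let $n_{T+1}$ have unit variance and be independent of the observables. With $\operatorname{sgn}(0)=1$, define backward
$$n_j^+=\frac{Q_j+v_{j+1}n_{j+1}}{m_j},\qquad n_j=x_j\operatorname{sgn}(c_j)u_j+\sqrt{1-x_j^2}\,n_j^+.$$
If $m_j=0$, take $n_j^+=n_{j+1}$ instead. By induction, these variables have unit variance, with $n_j\perp\mathcal H_j$ and $n_j^+\perp(\mathcal H_j,X_j)$. Also $\operatorname{cov}(Q,n_j^+)=m_j$ and $\operatorname{cov}(Q,n_j)=v_j$.

For $|y|\le s_t$, set $\xi=yu_t-\sqrt{1-y^2}\,n_t^+$. Let $\mathcal G_j=\mathcal H_j$ for $j<t$, and let $\mathcal G_j$ be spanned by $\mathcal H_j$ and $\xi$ for $j\ge t$. For $j>t$, the residual $\xi^{\perp\mathcal H_j}$ is a multiple of $n_j$. So the partial R-squared of $X_j$ on $\xi$ is at most $x_j^2\le s_j^2$. At $j=t$ it is $y^2$.

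Lemma 2(b) therefore applies, with $V_t=\sigma_t(u_t-y\xi)$. This gives
$$\beta=\beta_{\rm med}+\frac{y}{\sqrt{1-y^2}}\cdot\frac{m_t}{\sigma_t},$$
which covers the interval as $y$ varies. $\square$

**Proof of Theorem 4.** *Step 1: Necessity.* Let $\Omega$ be the variance matrix of $(Z_t,\dots,Z_{t+H})^{\perp\mathcal F_t}$. Then (7) is the definition of $\theta$, and (8) is (9). Since $\mathcal H_t\subseteq\mathcal F_t$, we have $\Omega\preceq\Sigma_H$.

For $a=(a_0,\dots,a_H)$, let $A=\sum_ha_h'Z_{t+h}$. The space $\mathcal F_{t+1}$ contains $\mathcal F_t$ and $Z_t$. By stationarity,
$$a'\Omega a=\|A^{\perp\mathcal F_t}\|^2\ge\|A^{\perp\mathcal F_{t+1}}\|^2=(S'a)'\Omega(S'a).$$

*Step 2: Sufficiency.* Factor $\Omega-S\Omega S'=\Gamma\Gamma'$, and call the $n$-row blocks of $\Gamma$ $\Theta_0,\dots,\Theta_H$. Since $S^{H+1}=0$,
$$\Omega=\sum_{j=0}^HS^j\Gamma\Gamma'(S')^j=\mathsf T(\Theta)\mathsf T(\Theta)'.$$
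In particular, the first block column of $\Omega$ has blocks $\Theta_h\Theta_0'$.

The Wold representation gives $\Sigma_H=\mathsf T(C)\mathsf T(C)'$, with $\mathsf T(C)$ invertible. So $\Omega\preceq\Sigma_H$ says that the block lower triangular Toeplitz matrix $\mathsf T(C)^{-1}\mathsf T(\Theta)$ is a contraction. By the Carathéodory–Fejér theorem it equals $\mathsf T(G)$ for a Schur function $G$. The first $H+1$ coefficients of $CG$ are then $\Theta_0,\dots,\Theta_H$.

Lemma 3 gives an information structure in which $\operatorname{cov}(Z_{t+h},Z_t^{\perp\mathcal G_t})=\Theta_h\Theta_0'$ for $h\le H$. Taking $h=0$ shows that $\operatorname{var}(Z_t^{\perp\mathcal G_t})=\Omega_0$. By (7), the shock $X_t^{\perp\mathcal G_t}$ has impulse response $\theta$. By (8), condition (9) holds. Lemma 2(b) completes the proof. $\square$

**Proof of Corollary 2.** Let $\xi_t=\mathbb L(\eta_t\mid\mathcal F_t)$. Then $V_t=\sigma(\eta_{1t}-\xi_{1t})$ and $\|V_t\|^2=\sigma^2(1-\|\xi_{1t}\|^2)$. The variable $\xi_{1t}$ is orthogonal to $\mathcal H_t$ and belongs to $\mathcal F_{t+j}$ for $j\ge0$. Hence
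$$\theta_h=\frac{C_he_1-\sum_{j=0}^hC_{h-j}\operatorname{cov}(\xi_{t+j},\xi_{1t})}{\sigma(1-\|\xi_{1t}\|^2)},\qquad\theta_{h,\rm med}=\frac{C_he_1}{\sigma}.$$
Since $\|V_t\|\ge\rho\sigma$, the vector $\theta_0$ stays bounded as $\bar r\to0$. So the matrix with rows $\ell_i'$ and its inverse stay bounded. Condition (9) gives $\|\ell_i'C_0\xi_t\|=O(\bar r)$ for every $i$. Thus every entry of $\xi_t$ has standard deviation $O(\bar r)$. The claim follows from Cauchy–Schwarz and $\sum_j|C_j|<\infty$. $\square$

**Proof of Theorem 5.** Let $C_Y$ be the second row of $C$. By A1, $\lambda=|C_Y(1)|>0$.

*Part 1.* The coefficients of a Schur function $f$ have norm at most one. So for any conformable power series $p$,
$$\big|[pf]_H-p(1)[f]_H\big|=\Big|\sum_jp_j\big([f]_{H-j}-[f]_H\big)\Big|\le\sum_jj|p_j|, \tag{11}$$
whenever the right side is finite. Here $[f]_j=0$ for $j<0$.

By Lemma 4, the cumulative response is $[C_Yg]_H/(\sigma g_1(0))$. The function $C_Y(1)g/\lambda$ is a scalar Schur function. By (11) and Landau's theorem, the cumulative response is at most $\lambda\mathcal L_H/(\rho\sigma)+O(1)$ in absolute value.

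To attain this, set
$$x=2\sqrt\rho-1,\qquad\varphi(z)=\frac{x-z}{1-xz},\qquad p_\pm=\Big(\frac{1\pm\varphi}{2}\Big)^2.$$
Then $|p_+|+|p_-|=(1+|\varphi|^2)/2\le1$ on the disc. Also $p_+(0)=\rho$ and $p_-(1)=1$, and both functions have geometrically decaying coefficients.

Let $f$ be a scalar Schur function with $[f]_{H-1}=\mathcal L_{H-1}$, and let $v=C_Y(1)'/\lambda$. Define
$$g(z)=p_+(z)e_1\pm p_-(z)\,zf(z)\,v.$$
This is a Schur function with $g_1(0)=\rho$. Its first term contributes $O(1)$ to $[C_Yg]_H$. By (11) with $p=p_-C_Yv$, its second term contributes $\pm\lambda\mathcal L_{H-1}+O(1)$.

*Part 2.* Equation (2) says that $\theta^Y(z)=\psi(z)\theta^X(z)$ as power series, where $\theta^X$ is the response of treatment. With no feedback, Lemma 4 gives $\psi=C_Yg/(C_{11}g_1)$, where $C_{11}$ has no zeros in the disc.

The Schwarz–Pick inequality gives $|g_1(z)|\ge(\rho-x)/(1-\rho x)$ for $|z|\le x<\rho$. So $\psi(z)/(1-z)$ is analytic and bounded on $|z|\le x$, uniformly in $g$. Its $H$th coefficient is $[\psi]_H$. Cauchy's estimate gives $|[\psi]_H|=O(x^{-H})$ for every $x\in(0,\rho)$.

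For the reverse bound, take $x\in(\rho,1)$ with $C_{22}(x)\ne0$. Since $C_{22}(0)>0$, such $x$ exist arbitrarily close to $\rho$. Let
$$g(z)=\frac\rho x\cdot\frac{x-z}{1-xz}\,e_1\pm\sqrt{1-\rho^2/x^2}\;e_2.$$
This is a Schur function with $g_1(0)=\rho$. The only singularity of $\psi(z)/(1-z)$ in the disc is a simple pole at $x$, and the choice of sign reverses its residue. Hence $[\psi]_H\sim\pm Kx^{-H}$ for some $K\ne0$. Letting $x\to\rho$ in both bounds gives the result. $\square$

**Proof of Theorem 6.** We reduce from the maximum cut problem for simple graphs, which is NP-hard (Garey, Johnson, and Stockmeyer 1976). Take a graph with vertices $v=0,\dots,N-1$, where $N\ge2$, and maximum cut size $c$. Orient its edges arbitrarily, and let $a_v$ be the signed edge incidence vector of $v$. A convex function on a cube is maximized at a vertex, so
$$\max_{y\in[-1,1]^N}\Big|\sum_vy_va_v\Big|^2=4c, \tag{12}$$
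and the maximum is attained at a vector of signs.

*Step 1: The panel.* Let $\gamma=1+1/N$ and $T=LN+1$. Let $t_l=1+(l-1)N$ for $l=1,\dots,L+1$. Take $Z_t=(X_t,Y_t,K_t)$, where $K_t$ has one entry per edge. All $u_t$, all $Y_t$, and all entries of the $K_t$ are independent standard normals. The baseline covariates $\zeta_1,\dots,\zeta_T$ are further independent normals. Set $X_1=u_1+\zeta_1$ and
$$X_t=u_t+N^{-1}\gamma^{-v}a_v'K_{t_l}+\zeta_t\qquad\text{for }t=t_{l+1}-v,\quad 1\le l\le L,\quad 0\le v<N.$$
The middle term has variance less than $1/N$, and $1/N\le1-\gamma^{-2}$. So we can give each $\zeta_t$ a positive rational variance such that $\|X_t-u_t\|^2=1-\gamma^{-2}$.

Then A1 holds, $R_t^2<1/2$, and $\psi_{1,T,\rm med}=0$. With $\bar r_X^2=1/2$, we have $s_t^2=1-\gamma^{-2}$ and $\kappa_t^2=\kappa^2=\gamma^2-1$ at every date.

*Step 2: The sharp bound.* Apply Theorem 1 with $\mathcal T_Y=\{T\}$ and $H=\infty$, writing $b_t=b_{t,T}$. Since $\operatorname{cov}(U_{t,T}(b),u_t)=-b_t$, the identified set is given by $|b_t|\le\kappa D_t$ for all $t$, where
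$$D_t^2=\|U_{t,T}(b)^{\perp\mathcal H_t,X_t}\|^2=1+\sum_{j>t}b_j^2+\sum_{l\le L:\,t_l\ge t}\Big|\frac1N\sum_vb_{t_{l+1}-v}\gamma^{-v}a_v\Big|^2.$$
Fix $l$. Induction on $v$ gives $|b_{t_{l+1}-v}|\le\kappa\gamma^vD_{t_{l+1}}$. Equality can hold for all $v$ at once, with arbitrary signs. By (12),
$$D_{t_l}^2\le F(c)\,D_{t_{l+1}}^2,\qquad F(c)=\gamma^{2N}+4\kappa^2c/N^2,$$
and equality is attainable. Since $D_T=1$ and $t_1=1$, the largest value of $b_1$ is $\kappa F(c)^{L/2}$.

*Step 3: The gap.* We have $c\le N^2/4$ and $2/N\le\kappa^2\le5/4$. Hence $F(c)<9$ and $F(c+1)/F(c)\ge1+8/(9N^3)$. Distinct values of $c$ therefore give sharp bounds that differ by a factor of at least $2^{L/(3N^3)}$.

Take $L=N^p$ for a fixed integer $p$ with $(p+1)\varepsilon>4$. The input then has size polynomial in $N$, and $L/(3N^3)>2T^{1-\varepsilon}$ for all large $N$. An approximation within a factor of $2^{T^{1-\varepsilon}}$ would determine $c$ in polynomial time. $\square$

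**Derivations for Section 5.** The first and third rows follow from Theorem 2, with $\delta=0$ for the first.

For the second row, let $\Delta=b-b_0$. Up to the factor $2\pi$, the spectral density of $Y_t-bX_t$ is $1+\Delta^2/|1-\phi z|^2$ on $|z|=1$. So $\tau^2(b)$ is strictly increasing in $\Delta^2$. At $\Delta^2=\kappa^2(1-\phi^2\rho^2)$ the density equals $\rho^{-2}|1-\phi\rho^2z|^2/|1-\phi z|^2$, which gives $\tau^2(b)=\rho^{-2}$. This is the boundary of (4).

For the fourth row, Lemma 4 gives $\theta_1^X=\phi+g_1'(0)/g_1(0)$. By the Schwarz–Pick inequality, $|g_1'(0)|\le1-g_1(0)^2$. So the deviation from $\phi$ is at most $s^2/\rho=\kappa s$. It is attained by $g(z)=e_1(\rho\pm z)/(1\pm\rho z)$. $\square$
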